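\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Tail-polynomial diameter bounds for normal complexes\\ require an exponential threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In 2016, Gallagher and Kim gave polynomial bounds on the diameters of polyhedra whose number of facets is exponential in the dimension. Such tail bounds also hold for normal simplicial complexes. We prove that in this setting the exponential threshold is necessary, whatever the degree of the polynomial. For $n \geq 2d$, the maximum diameter of $(d-1)$-dimensional normal pseudomanifolds with $n$ vertices is $n^{O(1)}$ if and only if $d=O(\log n)$, and it is at most $n^{1+o(1)}$ if and only if $d=o(\log n)$.
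\end{abstract}

\section{Introduction}

The simplex method follows edges of a polyhedron, so no pivot rule can be polynomial unless diameters are. The Hirsch Conjecture was disproved by Santos (see~\cite{Santos:Counterexample}), but it is not known whether the diameter of a $d$-dimensional polyhedron with $n$ facets is polynomial in $n$. Polynomial bounds are known in the \emph{tail}, that is, once $n$ exceeds a threshold depending on $d$. Gallagher and Kim (see~\cite{GallagherKim}) proved several such bounds, viewed them as evidence for the Polynomial Hirsch Conjecture, and pointed out that each of their thresholds is exponential in $d$. This article asks whether a smaller threshold is possible.

We answer the question in the combinatorial setting to which the classical upper bounds belong. Recall that two facets of a pure simplicial complex are adjacent if they share a ridge, and that the diameter of the complex is the diameter of the resulting dual graph. The complex is \emph{normal} if the facets containing any given face induce a connected subgraph. It is a \emph{pseudomanifold without boundary} if every ridge lies in exactly two facets. Complexes with both properties are the abstract polytopes of Adler and Dantzig (see~\cite{AdlerDantzig}), and they include the boundaries of simplicial polytopes. As in~\cite{GallagherKim}, let $\Sigma(d,n)$ be their maximum diameter in dimension $d-1$ with $n$ vertices. Background is found in the survey~\cite{Santos:Progress}.

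Our main result is Theorem~\ref{theorem:main}, which gives an absolute constant $c>0$ such that
\[
\Sigma(d,n) \geq n^{c \log\log (d/\log n)} \quad \text{if } 2d \leq n \leq 2^{cd}.
\]
The exponent is unbounded as soon as $d/\log n$ is, however slowly this ratio grows. Hence no polynomial bound on $\Sigma(d,n)$ holds from a threshold $2^{o(d)}$ onward, while every bound $n^{1+\varepsilon}$ is known to hold from a threshold $2^{O(d)}$ onward.

In Section~\ref{section:previous}, we recall the known bounds. In Section~\ref{section:codes}, we construct layer families whose number of layers is an arbitrarily large power of the number of symbols. Section~\ref{section:iterating} contains the central step: one such family is raised to the $m$th power while its dimension grows only linearly in $m$. Section~\ref{section:complexes} converts the result into a normal pseudomanifold, and Section~\ref{section:thresholds} determines the thresholds. Section~\ref{section:remarks} discusses what remains open.

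\section{Previous bounds}\label{section:previous}

Larman (see~\cite{Larman}) bounded the diameters of polytopes by $2^{d-3}n$. Eisenbrand, H\"ahnle, Razborov, and Rothvo\ss{} (see~\cite{EHRR}) proved the bound $2^{d-1}n$ for their connected layer families. We use the following version.

\begin{theorem}[Labb\'e, Manneville, Santos~{\cite[Theorem 3.5]{LMS}}]\label{theorem:Larman}
If $n>d\geq 3$, then $\Sigma(d,n) \leq 2^{d-3}n$.
\end{theorem}

For small $n$, the quasipolynomial bound of Kalai and Kleitman (see~\cite{KalaiKleitman}) is stronger. Refinements for polyhedra include those of Todd (see~\cite{Todd}) and of Liu, Ge, and Ye (see~\cite{LiuGeYe}). For normal complexes, Benedetti and Menara (see~\cite[Corollary 2.2]{BenedettiMenara}) proved a bound which gives
\begin{equation}\label{equation:binomial}
\Sigma(d,n) < (n-d+1)\binom{\lfloor \log (n-d+1)\rfloor+d-1}{d-1}.
\end{equation}

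Gallagher and Kim (see~\cite{GallagherKim}) had obtained a similar binomial bound for polyhedra, noting that it has an analogue for normal pseudomanifolds. From it they derived a cubic bound for $n \geq 2^{d-1}$ and the bound $n^{1+\varepsilon}$ for $n \geq 2^{32d/\varepsilon^2}$. Mizuno and Sukegawa (see~\cite{MizunoSukegawa}) gave shorter proofs of such statements. As observed in~\cite{LiuGeYe}, Larman's bound yields $n^{1+\varepsilon}$ for $n \geq 2^{(d-3)/\varepsilon}$.

The lower bounds in the literature are much smaller. Eisenbrand et al.\ (see~\cite{EHRR}) constructed connected layer families of diameter $\Omega(n^2/\log n)$, and Bogart and Kim (see~\cite{BogartKim}) obtained superlinear examples with further properties of polytope graphs. H\"ahnle's conjecture, as stated in~\cite{LMS}, is that normal complexes have diameter at most $(n-1)d$. Exponential lower bounds are known for pseudomanifolds which need not be normal (see~\cite{CriadoSantos}), and for the lengths of the particular paths used to prove Theorem~\ref{theorem:Larman} (see~\cite{LMS}).

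Logarithms are taken to base $2$. We use the Lov\'asz Local Lemma (see~\cite{AlonSpencer}) in the following form. If each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta$ of the others, and if $ep(\Delta+1)\leq 1$, then with positive probability none occurs.

\section{Lower bounds for layered codes}\label{section:codes}

Let $Q$ be a finite alphabet and let $X$ be a set of $D$ positions. A position $x$ is \emph{common} to two words $u,v \in Q^X$ if $u_x=v_x$. A word $w$ \emph{extends} $u \wedge v$ if $w_x=u_x$ at every common position.

A \emph{layered code} of length $D$ is a sequence $C_1,\dots,C_T$ of nonempty subsets of $Q^X$ such that, whenever $t \leq t'' \leq t'$, $u \in C_t$, and $v \in C_{t'}$, some $w \in C_{t''}$ extends $u \wedge v$. Only the case $t<t'$ ever needs to be checked. The code has \emph{overlap} at most $\beta$ if words from different layers have at most $\beta D$ common positions. If $\beta<1$, then the layers are disjoint, and the sets $\{(x,u_x) \mid x \in X\}$ form a connected layer family of dimension $D$ on $|Q|D$ symbols.

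Suppose the alphabet is a product $A \times B$. We call the code \emph{staged} if $w$ can always be chosen so that, in addition, the $A$-component of $w_x$ equals that of $u_x$ wherever $u_x$ and $v_x$ have the same $A$-component.

Layers indexed by tuples are ordered lexicographically. Unused letters may be added to an alphabet, so an alphabet can be made into a finite field by at most doubling its size.

Our first operation squares the number of layers. It hides letters in the leading coefficients of polynomials, in the manner of Shamir's secret sharing scheme (see~\cite{Shamir}).

\begin{lemma}\label{lemma:square}
Let $C_1,\dots,C_T$ be a layered code over a field $Q$, with length $D$ and overlap at most $\beta$. Let $H$ be a field and $\theta$ a positive integer with $\theta<|H| \leq |Q|$ and $|H|^\theta \geq T$. Then there is a staged layered code over $Q \times B$, where $|B|=2|H||Q|$, with $T^2$ layers, length $|H|D$, and overlap at most $2\beta+\theta/|H|$.
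\end{lemma}
\begin{proof}
Fix an injection $\iota\colon H \to Q$ and distinct polynomials $p_1,\dots,p_T$ over $H$ of degree less than $\theta$. The positions are $X \times H$, and each set $\{x\}\times H$ is a \emph{block}. A letter consists of a first component in $Q$, a \emph{tag} in $H \cup \{*\}$, and a \emph{value} in $Q$. The tag and the value make up the $B$-component.

A block is \emph{idle} if at most $\theta$ of its tags differ from $*$. It is \emph{active} of type $(t,b)$ if, for all $z \in H$, its tag at $z$ is $p_t(z)$ and its value at $z$ is $g(\iota(z))$, where $g$ is a polynomial of degree at most $\theta$ whose coefficient in degree $\theta$ is $b$. A word belongs to layer $(t,r)$ if there are $y \in C_t$ and $\bar y \in C_r$ such that the first component equals $y_x$ throughout block $x$, at most $\beta D$ blocks are idle, and every other block $x$ is active of type $(t,\bar y_x)$.

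Let $u$ and $v$ lie in layers $(t,r)<(t',r')$, with underlying words $y,\bar y$ and $y',\bar y'$. Let $(t'',r'')$ be any layer between them.

Suppose $t<t'$. Common positions occur only in the blocks with $y_x=y'_x$, of which there are at most $\beta D$. In such a block at most $\theta$ common positions have a tag other than $*$. This is clear if the block is idle in one of the words, and otherwise it holds because $p_t \neq p_{t'}$. Take the first components of $w$ from a word of $C_{t''}$ extending $y \wedge y'$. In the blocks with $y_x=y'_x$, keep the common letters and use the tag $*$ elsewhere. Make all other blocks active, using any word of $C_{r''}$.

Suppose $t=t'$. Give $w$ the first components of $u$, and choose $\bar y'' \in C_{r''}$ extending $\bar y \wedge \bar y'$. Copy from $u$ the blocks which are idle in both words, and those which are active in both with $\bar y_x=\bar y'_x$. There are at most $2\beta D$ such blocks. Any other block has at most $\theta$ common positions, and their tags follow $p_t$. By interpolation, these letters extend to an active block of type $(t,\bar y''_x)$.

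In both cases $w$ lies in layer $(t'',r'')$, extends $u\wedge v$, and keeps every first component on which $u$ and $v$ agree. The counts above give the overlap.
\end{proof}

The second operation multiplies the number of layers of a staged code by $k$ while barely enlarging the alphabet. It uses three random objects. The first is a form of the disjoint covering designs of~\cite{EHRR}, from which we also borrow the idea of trading symbols of one color for symbols of another. The second is due to Erd\H{o}s (see~\cite{Erdos}).

\begin{lemma}\label{lemma:random}
Let $k \geq 2^{12}$ and $|A| \geq k^4$ be powers of two, and let $Z$ be a set of size $k^4$. Take $M=8|A|\log|A|$ red cells and $M$ blue cells. Then the following exist.
\begin{enumerate}
\item[(a)] A map $f$ from $k$-sets of cells to $A$ such that, for each $(k-1)$-set $E$, each color, and each $a \in A$, some cell $\kappa \notin E$ of that color has $f(E \cup \{\kappa\})=a$.
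\item[(b)] A tournament $G$ such that, for each set of at most $20k\log k$ vertices, some vertex beats them all.
\item[(c)] Strings $\ell_g \in \{0,1\}^Z$ for $g \in G$ such that any assignment of bits to $k^2/2$ positions is matched by $\ell_g$ for at most $10\log k$ vertices $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose each object uniformly at random. A single requirement in (a) fails with probability at most $(1-1/|A|)^{M-k} \leq |A|^{-7}$, and it shares a value of $f$ with at most $Mk|A| \leq |A|^4$ others. Thus the Local Lemma applies. For (b), put $r=20k\log k$ and take $2^{3r}$ vertices. The probability of failure is at most $2^{3r^2}(1-2^{-r})^{2^{3r}-r}<1$. Since $k\geq 2^{12}$, we have $|G| \leq 2^{k^2/4}$. Hence (c) fails with probability at most
\[
(2k^4)^{k^2/2}\bigl(|G|\,2^{-k^2/2}\bigr)^{10\log k} \leq (2k^4)^{k^2/2}\,k^{-5k^2/2}<1. \qedhere
\]
\end{proof}

\begin{lemma}\label{lemma:repeat}
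Let $C_1,\dots,C_T$ be a staged layered code over $A \times B$, with length $D$ and overlap at most $\beta$. Let $k$, $|A|$, and $|B|$ be powers of two with $k \geq 2^{12}$ and $|B| \geq |A| \geq k^4$. Then there is a layered code with $kT$ layers, length $k^4D$, overlap at most $\beta+2/k$, and alphabet size $32|A||B|\log|A|$.
\end{lemma}
\begin{proof}
Fix the objects of Lemma~\ref{lemma:random} and put $\theta=k^2$. Regard $B$ as a field, and regard each of $Z$, $A$, and $\{1,\dots,k\}$ as a subset of $B$. A letter consists of a cell, a tag in $\{0,1\}$, and a value in $B$.

A word on the position set $Z$ is a \emph{block of type} $(t,a,b) \in \{1,\dots,k\}\times A \times B$ if there are a set $E$ of $t$ red and $k-t$ blue cells with $f(E)=a$, a \emph{main cell} $\kappa \in E$, and a vertex $g \in G$ with the following properties.
\begin{enumerate}
\item[(B1)] Only cells of $E$ occur, and each cell other than $\kappa$ occurs in at most $\theta+2$ positions.
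\item[(B2)] There is a polynomial $p(z)=tz^{\theta+2}+az^{\theta+1}+bz^\theta+(\text{lower terms})$ such that each position $z$ with cell $\kappa$ has tag $\ell_g(z)$ and value $p(z)$.
\item[(B3)] The vertex $g$ beats every \emph{suspect}. Here $g'\in G$ is a suspect if, for some cell other than $\kappa$, the tags agree with $\ell_{g'}$ in more than $\theta$ of the positions with that cell.
\end{enumerate}
A cell occurring in at most $\theta+2$ positions produces at most $20\log k$ suspects. Indeed, a suspect has at most one mismatch among these positions, so it matches one of two fixed disjoint sets of $\theta/2$ of them exactly. By Lemma~\ref{lemma:random}(b), a vertex $g$ satisfying (B3) therefore exists whenever (B1) holds. In particular, there are blocks of every type.

Let $u$ and $v$ be blocks of types $(t,a,b)$ and $(t',a',b')$ with $t \leq t'$. Use primes for the data of $v$.

\emph{Claim 1. If $(t,a) \neq (t',a')$, then $u \wedge v$ extends to a block of any type $(t'',a'',b'')$ with $t \leq t'' \leq t'$.}

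The common positions use only cells of $E \cap E'$. Each such cell occurs in at most $\theta+2$ common positions. This follows from (B1) unless the cell is main in both blocks, and then it holds because $p \neq p'$. Since $E \neq E'$, the set $E \cap E'$ has fewer than $k$ cells, of which at most $t''$ are red and at most $k-t''$ are blue. Enlarge it to $k-1$ cells subject to these two limits. By Lemma~\ref{lemma:random}(a), add one more cell $\kappa''$ so that the resulting set $E''$ has $t''$ red cells and $f(E'')=a''$. Keep the common letters, make $\kappa''$ the main cell, choose $g''$ beating all suspects, and fill all remaining positions according to (B2).

\emph{Claim 2. If $(t,a)=(t',a')$ and $b \neq b'$, then $u \wedge v$ extends to a block of any type $(t,a,b'')$.}

We show that one of the two main cells occurs in at most $\theta$ common positions. If $\kappa=\kappa'$, this holds because $p-p'$ has degree $\theta$. Suppose $\kappa \neq \kappa'$ and both occur in more than $\theta$ common positions. Then $g$ is a suspect of $v$ and $g'$ is a suspect of $u$, so each beats the other, which is impossible. By symmetry, we may assume that the set $Y$ of common positions with cell $\kappa$ has $|Y| \leq \theta$. In the block $u$, replace $p$ by
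\[
p(z)+(b''-b)\,z^{\theta-|Y|}\prod_{y \in Y}(z-y).
\]
This proves the claim. In both claims, $u$ and $v$ have at most $k(\theta+2) \leq (2/k)|Z|$ common positions.

Now take the position set $X \times Z$. A word belongs to layer $(t,r)$ if there is $y \in C_r$ such that its restriction to each $\{x\}\times Z$ is a block of type $(t,y_x)$. For two words with different $t$, apply Claim 1 to every block. For two words with the same $t$, use the staged property to choose an intermediate word of the original code. Then apply Claim 1 where the $A$-components differ, apply Claim 2 where only the $B$-components differ, and copy the remaining blocks, of which there are at most $\beta D$.
\end{proof}

\begin{theorem}\label{theorem:base}
For every sufficiently large integer $j$, there is a layered code of overlap less than $1$ with $2^\tau$ layers, alphabet size $q$, and length $D$, where
\[
\tau=8^jj^2(4+j/2), \qquad \log q \leq 10\tau/j, \qquad \log D \leq 5j^22^j.
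\]
\end{theorem}
\begin{proof}
Start with the code of length $1$ and overlap $0$ which has $2^{4j^2}$ letters, one in each layer. Perform rounds $i=0,\dots,3j-1$. In each round apply Lemma~\ref{lemma:square} with $|H|=2^{8j}$ and $\theta=2^{4j}$. If $i<j$, follow it by Lemma~\ref{lemma:repeat} with $k=2^{2^ij^2}$. Then enlarge the alphabet to a power of two.

Let $T_i$, $q_i$, and $\beta_i$ be the parameters after $i$ rounds. Then $\log T_i=2^ij^2(4+\min\{i,j\}/2) \leq \theta$ and $\log q_i \geq 4\cdot 2^ij^2$, so the hypotheses of both lemmas hold. As long as $\log q_i \leq 5j^22^i$, we have
\[
\log q_{i+1} \leq 2\log q_i+8j+7+\log\log q_i \leq 2 \log q_i+12j.
\]
By induction, $\log q_i+12j \leq 2^i(4j^2+12j) \leq 5j^22^i$. Thus $\log q \leq 5j^28^j \leq 10\tau/j$. Next, $\beta_{i+1} \leq 2\beta_i+2\cdot 16^{-j}$, so $\beta_{3j} \leq 2 \cdot 8^j 16^{-j}<1$. Finally, $\log D \leq 24j^2+4j^22^j \leq 5j^22^j$.
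\end{proof}

\section{Iterating a layered code}\label{section:iterating}

The codes of Theorem~\ref{theorem:base} are far too long to reach the exponential threshold. In this section, we run $m$ copies of one fixed code as the digits of a counter. Both the length and the logarithm of the alphabet size will be linear in $m$.

Fix a layered code with $2^\tau$ layers, alphabet size $q$, length $D$, and overlap less than $1$. Number its layers by the $\tau$-bit integers, which we call \emph{digits}. Fix an integer $\eta$, larger than a suitable absolute constant, such that $4\tau D \leq 2^{\eta^2}$.

Identify the positions with $\mathbb{Z}/D\mathbb{Z}$. A \emph{frame} for the digit $t$ is a set of $D$ triples $(x,u_x,r_x)$, one for each position $x$, where $u \in C_t$ and the $r_x \in \mathbb{Z}/D\mathbb{Z}$ are arbitrary. In this section the $qD^2$ possible triples are called \emph{cells}. The \emph{main cell} of a frame is its triple with first entry $\sum_x r_x$. Frames for different digits are distinct, since the layers are disjoint.

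\begin{lemma}\label{lemma:frames}
Let $F \neq F'$ be frames for digits $t \leq t'$, and let $t \leq t'' \leq t'$. Then some frame for $t''$ contains $F \cap F'$ and has its main cell outside $F \cap F'$.
\end{lemma}
\begin{proof}
Let $u$ and $u'$ be the underlying words, and let $x_0$ be a position at which the triples differ. Use a word of $C_{t''}$ extending $u \wedge u'$. Keep the entries $r_x$ of $F$ for $x \neq x_0$, and choose $r_{x_0}$ so that the sum is $x_0$.
\end{proof}

Each letter of the new code will carry check symbols for the counter. We need any $\tau$ suitable letters to determine a digit, although each letter spends far fewer than $\tau$ bits on it. Evaluating one polynomial per digit at distinct points would do this, but the number of points grows with $m$, so each digit would cost about $\log m$ bits. Instead we let evaluation points coincide, and arrange that two letters whose points coincide recover the digit from check symbols attached to a longer interval. The recovery uses the cubic polynomials and derivatives of the private information retrieval scheme of Woodruff and Yekhanin (see~\cite{WoodruffYekhanin}). Check symbols on nested intervals are familiar from constructions of tree codes.

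Put $a_h=\lfloor h/6 \rfloor$, $L_\eta=1$, and $L_h=\binom{a_h}{3}L_{h-1}$ for $h>\eta$. Since $\log L_{h+1} \leq 3(h+1)\log(h+1) \leq h^2$,
\begin{equation}\label{equation:room}
4\tau D L_{h+1}<2^{h^3} \quad\text{if } h \geq \eta.
\end{equation}
Given a positive integer $m_0$, choose $h^*$ with $L_{h^*} \leq m_0<L_{h^*+1}$. Let $m$ be the largest multiple of $L_{h^*}$ which is at most $m_0$, so that $m \geq m_0/2$. For $\eta \leq h \leq h^*$, divide $[1,m]=\{1,\dots,m\}$ into consecutive intervals of length $L_h$, the \emph{nodes} of rank $h$. Nodes of rank $\eta$ are singletons, called \emph{leaves}. A node $I$ of rank $h>\eta$ contains $\binom{a_h}{3}$ nodes of rank $h-1$. We call them its \emph{children} and write them as $I_S$, where $S$ ranges over the $3$-subsets of $\{1,\dots,a_h\}$.

A \emph{key} $y$ assigns a string $y_I \in \{0,1\}^{h^3}$ to each node $I$ of rank $h$. It determines \emph{labels} $x_I \in \{0,1\}^{h^4}$ from the top down, as follows. The first $h^3$ bits of $x_I$ are $y_I$. In rank $h^*$ the other bits are zero. If $I$ has rank $h>\eta$, pad $x_I$ with zeros and view it as a point of $\mathbb{K}_h^{a_h}$, where $\mathbb{K}_h$ is the field with $2^{\lceil h^4/a_h\rceil}$ elements. The remaining bits of the label of $I_S$ record which line with direction $\mathbf{1}_S$ contains $x_I$, where $\mathbf{1}_S$ is the indicator vector of $S$. There are enough bits for this, because
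\[
(a_h-1)\lceil h^4/a_h\rceil \leq h^4-6h^3+h \leq (h-1)^4-(h-1)^3.
\]

For a key $y$ and a sequence of digits $t=(t_1,t_2,\dots)$, we define a \emph{check symbol} $e_I(y,t)$ which uses only the digits $t_i$ with $i \in I$. If $I=\{i\}$ is a leaf, take the polynomial of degree less than $\tau$ whose coefficients are the bits of $t_i$. The check symbol is its value at $x_I$ in the field with $2^{\eta^4}$ elements. If $I$ has rank $h>\eta$, write the digits belonging to $I_S$ as a vector $\mathbf{t}_S$ over $\mathbb{K}_h$, padded with zeros. The check symbol consists of the value and the $a_h$ partial derivatives at $x_I$ of the vector-valued cubic
\[
\Phi_t(X_1,\dots,X_{a_h})=\sum_S \mathbf{t}_S \prod_{r \in S}X_r.
\]

\begin{lemma}\label{lemma:checks}
\begin{enumerate}
\item[(a)] A key together with one check symbol for each node has $O(m(\eta^4+\tau/\eta))$ bits.
\item[(b)] Suppose the keys $y$ and $y'$ have different labels at $I$ and the same label at its child $I_S$. If $e_I(y,t)=e_I(y,t')$ and $e_I(y',t)=e_I(y',t')$, then $t$ and $t'$ agree on $I_S$.
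\end{enumerate}
\end{lemma}
\begin{proof}
The leaves contribute $m(\eta^3+\eta^4)$ bits. For $h>\eta$, each of the $m/L_h$ nodes of rank $h$ contributes at most $h^3+(a_h+1)(\tau L_{h-1}+h^4)$ bits. Since $L_h \geq h^22^{h-\eta}$, rank $h$ contributes $O(m(\tau/h^2+h^32^{\eta-h}))$ bits in all. Summing over $h$ gives (a).

For (b), the two labels at $I$ are $x$ and $x+\mu\mathbf{1}_S$ for some $\mu \neq 0$. Each coordinate of $(\Phi_t-\Phi_{t'})(x+z\mathbf{1}_S)$ is a polynomial in $z$ of degree at most $3$. It vanishes together with its derivative at $0$ and at $\mu$, so it is divisible by $z^2(z-\mu)^2$ and hence is zero. The coefficient of $z^3$ is $\mathbf{t}_S-\mathbf{t}'_S$.
\end{proof}

A \emph{letter} of the new code consists of a key $y$, an arbitrary symbol $e_I$ of the appropriate size for each node $I$, and cells $\kappa_1,\dots,\kappa_m$. Let $s=(s_1,\dots,s_l)$ be a sequence of digits with $0 \leq l \leq m$. The letter \emph{fits} $s$ if $e_I=e_I(y,s)$ for all nodes $I \subseteq [1,l]$.

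Two letters with keys $y$ and $y'$ are \emph{linked over} $s$ if $s$ has a continuation $s^*$, of some length $l^*$ with $l \leq l^* \leq m$, such that both letters fit $s^*$ and $y_I \neq y'_I$ for every node $I$ which is maximal among the nodes contained in $[1,l^*]$. Both fitting and being linked are preserved when $s$ is replaced by an initial segment.

\begin{lemma}\label{lemma:few}
Let $s$ and $s'$ be sequences of length $i\geq 1$ with $s_i \neq s'_i$. Suppose each letter in a list fits both $s$ and $s'$, and every two entries of the list are linked over both $s$ and $s'$. Then the list has fewer than $\tau$ entries.
\end{lemma}
\begin{proof}
Suppose two entries have the same label at the leaf $\{i\}$. Let $s^*$ and $s^{**}$, of lengths $l^*$ and $l^{**}$, be continuations of $s$ and $s'$ which show that they are linked. Their labels differ at the maximal node in $[1,l^*]$ which contains $i$, and likewise for $[1,l^{**}]$. Thus the smallest node $I \ni i$ at which their labels differ lies in both intervals. It is not a leaf, and the labels agree at its child containing $i$. Both letters fit $s^*$ and $s^{**}$, so Lemma~\ref{lemma:checks}(b) gives $s_i=s'_i$, a contradiction.

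Hence the labels at $\{i\}$ are distinct. They are all roots of the difference of the polynomials for $s_i$ and $s'_i$, which is nonzero and has degree less than $\tau$.
\end{proof}

\begin{theorem}\label{theorem:power}
There is a layered code with $2^{m\tau}$ layers, length $N=4m\tau D$, and overlap at most $1/4$, whose alphabet size has logarithm at most
\[
m\bigl(\log(qD^2)+O(\eta^4+\tau/\eta)\bigr).
\]
The implied constant is absolute.
\end{theorem}
\begin{proof}
The bound on the alphabet follows from Lemma~\ref{lemma:checks}(a). Given frames $F_1,\dots,F_m$, define the \emph{depth} of a letter to be the largest $l \in \{0,\dots,m\}$ such that $\kappa_i$ is the main cell of $F_i$ for all $i \leq l$. A word of length $N$ belongs to layer $t=(t_1,\dots,t_m)$ if there are frames $F_i$ for the digits $t_i$ with the following properties.
\begin{enumerate}
\item[(W1)] For each $l<m$, every letter of depth $l$ has $\kappa_{l+1} \in F_{l+1}$, and each cell occurs in this way in at most $\tau$ positions.
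\item[(W2)] Every letter of depth $l$ fits $(t_1,\dots,t_l)$.
\item[(W3)] Any two letters in different positions, both of depth at least $l$, are linked over $(t_1,\dots,t_l)$.
\end{enumerate}

We first show that any partially filled word with these properties can be completed. Fill the empty positions one at a time. A new letter receives the $m$ main cells, a key $y$ to be chosen, and the symbols $e_I=e_I(y,t)$. It has depth $m$ and fits $t$, so only (W3) needs attention. It is enough that, for each existing letter of depth $l$, the key $y$ differs from the key of that letter at every maximal node in $[1,l]$.

At a node of rank $h^*$, this excludes fewer than $N<4\tau DL_{h^*+1}$ values of $y_I$. A node of rank $h<h^*$ is maximal in $[1,l]$ only if $l<m$ and $l$ belongs to its parent. By (W1), there are at most $\tau D$ letters of each such depth, so at most $\tau DL_{h+1}$ values are excluded. By~\eqref{equation:room}, a suitable key exists. In particular, every layer is nonempty.

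Now let $u$ and $v$ lie in layers $t<t'$, with frames $F_1,\dots,F_m$ and $F'_1,\dots,F'_m$, and let $t \leq t'' \leq t'$. Let $i$ be the first index at which the digits of $t$ and $t'$ differ or the main cells of the two frames differ. Then $t$, $t'$, and $t''$ agree before $i$. Moreover $t_i \leq t''_i \leq t'_i$ and $F_i \neq F'_i$.

Consider the common positions whose letter has depth at least $i-1$. This condition means the same in $u$ as in $v$, and such a letter has $\kappa_i \in F_i \cap F'_i$. We claim that each cell occurs as $\kappa_i$ in at most $\tau$ of these positions. This follows from (W1) unless the cell is main in both frames. In that case $t_i \neq t'_i$ and the letters have depth at least $i$ in both words. By (W2) and (W3), Lemma~\ref{lemma:few} applies to the first $i$ digits of $t$ and $t'$, and the claim follows.

By Lemma~\ref{lemma:frames}, choose a frame $F''_i \supseteq F_i \cap F'_i$ for $t''_i$ whose main cell is outside $F_i \cap F'_i$. Use $F_1,\dots,F_{i-1}$ before it and arbitrary frames for $t''_{i+1},\dots,t''_m$ after it. With respect to these frames, a common letter of depth $l$ in $u$ has depth $\min\{l,i-1\}$. The common letters therefore inherit (W2) and (W3) from $u$. They satisfy (W1) in depth $i-1$ by the claim, and in smaller depths because $u$ does. Completing them gives a word of layer $t''$ extending $u \wedge v$.

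Finally, all common letters now have depth less than $m$. By (W1), there are at most $m\tau D=N/4$ of them.
\end{proof}

\section{Lower bounds for normal simplicial complexes}\label{section:complexes}

In this section, we turn a layered code into a normal pseudomanifold. As in the construction of Bier spheres (see~\cite{Bier}), the complex is the common boundary of two parts of a sphere, given by an order ideal and its complement. We use the standard fact that a pure complex is normal if and only if all its links of dimension at least one, including the complex itself, are connected (see~\cite[Section 1]{LMS}).

\begin{theorem}\label{theorem:complex}
Suppose there is a layered code with $T\geq 2$ layers, length $D \geq 5$, alphabet size $q \geq 3$, and overlap at most $1/4$. Then there is a normal pseudomanifold without boundary of dimension $4D-2$, with $O(q^2D)$ vertices and diameter at least $(T-1)/2$.
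\end{theorem}
\begin{proof}
Let $Q'=\{a' \mid a \in Q\}$ be a second copy of the alphabet. Let $P$ be the poset of nonempty proper faces of a cyclic $4$-polytope with vertex set $Q \cup Q'$. Every two vertices span an edge, and there are $O(q^2)$ faces. Call $\xi \in P^X$ \emph{admissible} if there are words $u \in C_s$ and $v \in C_t$ with $|s-t| \leq 1$ such that $\xi_x \subseteq \{u_x,v_x'\}$ for all $x$. We call $(u,v)$ a \emph{witness}. The admissible elements form an order ideal of $P^X$.

A \emph{box} is a product $\prod_x \Omega_x$ in which each $\Omega_x$ is either a nonempty chain or all of $P$. In the second case $x$ is \emph{free}. Two elements of a box are \emph{neighbors} if they differ in exactly one coordinate and are comparable there.

\emph{Step 1. In any box, the admissible elements are connected to each other through admissible neighbors, and the same holds for the inadmissible elements.}

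If no coordinate is free, move admissible elements down to the minimum of the box and inadmissible elements up to its maximum. Suppose then that some coordinate $x$ is free. In an inadmissible element, raise $\xi_x$ to a tetrahedron. The elements in which $\xi_x$ is a triangle or a tetrahedron are all inadmissible, and they form a connected set.

In an admissible element with witness $(u,v)$, lower each non-free coordinate to the minimum of its chain and raise each free coordinate to $\{u_x,v'_x\}$. Call the result $\xi(u,v)$. The minima of the chains prescribe certain letters of $u$ and certain letters of $v$. Let $U$ and $V$ be the sets of words of the code obeying these two prescriptions. By the definition of a layered code, the layers meeting $U$ form an interval, and so do the layers meeting $V$.

Suppose $u,\tilde u \in U$ are both within one layer of $v \in V$. Then $\xi(u,v)$ is connected to $\xi(\tilde u,v)$ by lowering the free coordinates to $\{v'_x\}$ and raising them again. The same holds with the two words interchanged. It remains to see that the pairs $(s,t)$ with $|s-t| \leq 1$ in a product of two intervals are connected by changes of one coordinate. Consider two such pairs which differ in both coordinates, say with $s<\tilde s$. If $t>\tilde t$, pass through $(\tilde s,t)$. If $t<\tilde t$, increase the smaller of $s$ and $t$ by one and repeat.

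\emph{Step 2. The complex.}

Let $\Gamma$ be the second barycentric subdivision of the boundary of the polytope. Its vertices are the $O(q^2)$ nonempty chains of $P$, and its faces are the nested sets of chains. Each facet contains exactly one chain of the form $\{p\}$, and we call $p$ its \emph{type}. Let $J$ be the join of $D$ copies of $\Gamma$, indexed by $X$. It is a PL sphere of dimension $4D-1$, and each of its facets has a type $\xi \in P^X$. Let $J^+$ and $J^-$ be generated by the facets of admissible and inadmissible type, respectively, and put $K=J^+ \cap J^-$.

Let $\sigma$ be a face of $J$, with part $\sigma_x$ in the copy $x$. The types of the facets containing $\sigma$ form a box. Namely, $\Omega_x=P$ if $\sigma_x$ is empty, and otherwise $\Omega_x$ is the smallest chain in $\sigma_x$. The facets of one type which contain $\sigma$ are the facets containing a certain face of $J$, so they are connected in the dual graph. If two types in the box are neighbors, with $p$ and $\tilde p$ in the coordinate $x$, then they are the types of two adjacent facets containing $\sigma$. To see this, take a facet of the first type which also contains the vertex $\{p,\tilde p\}$ in the copy $x$, and exchange $\{p\}$ for $\{\tilde p\}$. By Step 1, both $J^+$ and $J^-$ are normal.

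A face of $K$ lies in facets of both kinds. Since $J$ is normal, it lies in a ridge between two such facets. Thus $K$ is pure of dimension $4D-2$. For $\sigma \in K$, the sphere $\operatorname{lk}_J\sigma$ is the union of $\operatorname{lk}_{J^+}\sigma$ and $\operatorname{lk}_{J^-}\sigma$, whose intersection is $\operatorname{lk}_K\sigma$. If $\sigma$ is a ridge of $K$, this sphere is a cycle divided into two arcs, so $\operatorname{lk}_K\sigma$ consists of two vertices. If $\sigma$ is smaller, the sphere has dimension at least two, so its first homology group vanishes. Both parts are connected, and the Mayer--Vietoris sequence shows that $\operatorname{lk}_K\sigma$ is connected. Therefore $K$ is a normal pseudomanifold without boundary.

\emph{Step 3. The diameter.}

Each facet of $K$ lies in one facet of $J^+$, and we give it the type of that facet. The types of adjacent facets of $K$ agree in at least $D-2$ coordinates. Let $(u,v)$ and $(\tilde u,\tilde v)$ be any witnesses for them, in layers $(s,t)$ and $(\tilde s,\tilde t)$. In each of these coordinates, $u_x=\tilde u_x$ or $v_x=\tilde v_x$. Since $(D-2)/2>D/4$, we get $s=\tilde s$ or $t=\tilde t$. In either case $|s-\tilde s| \leq 2$.

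For any word $u$ of the code, the type $(\{u_x,u'_x\})_x$ has the witness $(u,u)$. It has an inadmissible neighbor, obtained by raising one coordinate to a triangle, so it is the type of a facet of $K$. Taking $u$ in the first layer and in the last layer gives two facets at distance at least $(T-1)/2$.
\end{proof}

The following standard operations adjust the dimension and the number of vertices.

\begin{lemma}\label{lemma:padding}
Let $n_0>d_0 \geq 3$.
\begin{enumerate}
\item[(a)] If $d \geq d_0$ and $n-d>n_0-d_0$, then $\Sigma(d,n) \geq \Sigma(d_0,n_0)$.
\item[(b)] If $n \geq n_0$, then $\Sigma(d_0,n) \geq \lfloor n/n_0 \rfloor(\Sigma(d_0,n_0)-2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Joins, stellar subdivisions of facets, and connected sums preserve normal pseudomanifolds without boundary. Subdividing a facet adds one vertex and does not decrease the diameter, since the old dual graph is a contraction of the new one. If $d>d_0$, the join with the boundary of a $(d-d_0)$-simplex adds $d-d_0$ to the dimension and $d-d_0+1$ to the number of vertices. Its dual graph is a Cartesian product, so the diameter does not decrease. This proves (a).

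For (b), take an extremal complex with facets $F$ and $F'$ at distance $\delta=\Sigma(d_0,n_0)$. We may assume $\delta\geq 3$. Form the connected sum of $\lfloor n/n_0\rfloor$ copies, gluing $F'$ in each copy to $F$ in the next. A dual path from the first $F$ to the last $F'$ crosses each copy from a neighbor of $F$ to a neighbor of $F'$, which takes at least $\delta-2$ steps. Add the missing vertices by subdividing facets.
\end{proof}

\section{Thresholds for tail-polynomial bounds}\label{section:thresholds}

We now combine the three constructions. The ratio $d/\log n$ determines which code of Theorem~\ref{theorem:base} is used, and $n$ determines how many times it is iterated.

\begin{theorem}\label{theorem:main}
There is an absolute constant $c>0$ such that, if $2d \leq n \leq 2^{cd}$, then
\[
\Sigma(d,n) \geq n^{c\log\log(d/\log n)}.
\]
\end{theorem}
\begin{proof}
Put $\lambda=d/\log n$, so that $1/c \leq \lambda \leq n$. Let $j$ be the largest integer with $16^j \leq \log\lambda$. By taking $c$ small, we may assume that $\lambda$, $n$, and $j$ are as large as we like.

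Take the code of Theorem~\ref{theorem:base} and put $\eta=3j2^{\lceil j/2\rceil}$. Then $4\tau D \leq 2^{\eta^2}$, and each of $\log D$, $\eta^4$, and $\tau/\eta$ is $o(\tau/j)$. Put $m_0=\lfloor j\log n/(44\tau)\rfloor$, which is positive because $\tau \leq 16^j \leq \log n$. The integer $m$ of Section~\ref{section:iterating} then satisfies
\[
\frac{j\log n}{176} \leq m\tau \leq \frac{j \log n}{44}.
\]
Theorem~\ref{theorem:power} gives a layered code of overlap at most $1/4$, with at least $n^{j/176}$ layers and at most $2^{11m\tau/j} \leq n^{1/4}$ letters. Since $\log(jD) \leq 16^j/4$, its length $N$ satisfies
\[
4N=16m\tau D \leq jD\log n \leq \lambda^{1/4}\log n.
\]

The complex of Theorem~\ref{theorem:complex} has dimension $d_0-1$, where $d_0=4N-1<d$. Its number of vertices is $n_0=O(n^{3/4}\log n)$, so $n_0 \leq n/2 \leq n-d$. By Lemma~\ref{lemma:padding}(a),
\[
\Sigma(d,n) \geq \tfrac12(n^{j/176}-1) \geq n^{j/200}.
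\]
The result follows because $j \geq \frac14\log\log\lambda-1$.
\end{proof}

Connected sums carry the lower bound through the rest of the tail.

\begin{corollary}\label{corollary:tail}
There is an absolute constant $\gamma>0$ such that, for sufficiently large $d$, we have $\Sigma(d,n) \geq n^4$ if $2d \leq n \leq 2^{\gamma d}$, and $\Sigma(d,n)>2^{\gamma d}n$ if $n \geq \lfloor 2^{\gamma d}\rfloor$.
\end{corollary}
\begin{proof}
Choose $\gamma \leq c$ with $c\log\log(1/\gamma) \geq 4$. The first statement follows from Theorem~\ref{theorem:main}. For the second, put $n_0=\lfloor 2^{\gamma d}\rfloor$. By Lemma~\ref{lemma:padding}(b), $\Sigma(d,n) \geq \frac{n}{2n_0}(n_0^4-2)>2^{\gamma d}n$.
\end{proof}

For $\varepsilon>0$, let $n_\varepsilon(d)$ be the least integer greater than $d$ such that $\Sigma(d,n) \leq n^{1+\varepsilon}$ for all $n \geq n_\varepsilon(d)$. Here $\varepsilon$ may be arbitrarily large.

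\begin{corollary}\label{corollary:threshold}
For every fixed $\varepsilon>0$, we have $n_\varepsilon(d)=2^{\Theta(d)}$ as $d \to \infty$. For $0<\varepsilon \leq 1$, we have $n_\varepsilon(d)=2^{\Theta(d/\varepsilon)}$ with absolute implied constants.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{theorem:Larman}. For fixed $\varepsilon$, choose $\delta \leq c$ with $c\log\log(1/\delta)>1+\varepsilon$ and apply Theorem~\ref{theorem:main} to $n=\lfloor 2^{\delta d}\rfloor$. For $\varepsilon \leq 1$, apply Corollary~\ref{corollary:tail} to $n=\lfloor 2^{\gamma d/\varepsilon}\rfloor$. In both cases $\Sigma(d,n)>n^{1+\varepsilon}$.
\end{proof}

\begin{corollary}\label{corollary:iff}
Along any sequence of pairs $(d,n)$ with $n \geq 2d \geq 6$ and $n \to \infty$,
\begin{align*}
\Sigma(d,n) \leq n^{O(1)} &\quad\text{if and only if}\quad d=O(\log n),\\
\Sigma(d,n) \leq n^{1+o(1)} &\quad\text{if and only if}\quad d=o(\log n).
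\end{align*}
\end{corollary}
\begin{proof}
Both conditions on $d$ are sufficient by Theorem~\ref{theorem:Larman}. The first is necessary by Theorem~\ref{theorem:main}. If $d \geq \delta\log n$ along a subsequence for some $\delta>0$, then Corollary~\ref{corollary:tail} gives $\Sigma(d,n) \geq \min\{n^4,n^{1+\gamma\delta}\}$ for all large terms of that subsequence.
\end{proof}

\section{Concluding remarks}\label{section:remarks}

Grouping the facets of a normal complex by their distance from a fixed facet gives a connected layer family. Together with the upper bound $2^{d-1}n$ of~\cite{EHRR}, this shows that Corollaries~\ref{corollary:threshold} and~\ref{corollary:iff} also hold for arbitrary normal complexes and for connected layer families. In particular, H\"ahnle's conjectured bound, and every other polynomial bound, fails for these classes throughout the range $2d \leq n \leq 2^{o(d)}$.

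Our complexes are not claimed to be spheres, and the results do not decide the Polynomial Hirsch Conjecture for convex polytopes. They do show that an almost-linear tail bound is compatible with superpolynomial diameter before the tail. They also show that a tail-polynomial bound for polytopes with a subexponential threshold would have to use more than normality and the pseudomanifold property.

The growth of the exponent below the threshold is not determined here. For $n\geq 2d$ and large $\lambda=d/\log n$, the ratio $\log\Sigma(d,n)/\log n$ is $\Omega(\log\log\lambda)$ by Theorem~\ref{theorem:main} and $O(\log\lambda)$ by~\eqref{equation:binomial}. It would also be interesting to know whether Corollary~\ref{corollary:iff} holds for simplicial spheres.

\end{document}
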